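# Silver Acceleration of Quadratic Regularization with Floating-Point Regularization Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-precision quadratic regularization method of Monnet and Orban divides the gradient by a parameter $\sigma_k$ that must be exactly representable in every available floating-point format. We ask what this requirement costs when the $\sigma_k$ are chosen in advance to accelerate convergence on smooth convex functions. With real parameters, the optimal error after $N$ steps is the silver rate $N^{-\theta}$, where $\theta=\log_2(1+\sqrt2)$. We prove that with $p$-bit parameters and unit roundoff $u=2^{-p}$, the optimal exponent drops by an amount between $cu^\gamma/p$ and $Cu^\gamma$, where $\gamma=4\theta/(4\theta-1)=1.2447\ldots$ Thus no fixed precision attains the silver rate, but the loss is polynomially smaller than the unit roundoff. The schedules that achieve this are deliberately unbalanced and are built from the arithmetic of $\mathbb Z[\sqrt2]$. As a consequence, $\Theta(\log\log N)$ bits are necessary and sufficient for the silver rate.

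## 1 Introduction

Low-precision arithmetic saves time and energy, which has prompted the design of optimization methods that switch between floating-point (FP) formats. Monnet and Orban [1] analyze the rounding errors of one such method, MPR2, whose step is $-\nabla f(x_k)/\sigma_k$. They require $\sigma_k$ to be exactly representable in all formats, and suggest using powers of two. This is harmless for their nonconvex complexity bound, where only the order of magnitude of $\sigma_k$ matters.

On convex functions the precise values matter. Altschuler and Parrilo [2] showed that prescribed step sizes can improve the rate $N^{-1}$ to the silver rate $N^{-\theta}$. Grimmer, Shu and Wang [3] and Zhang and Jiang [4] gave rules for joining such schedules. Lower bounds were obtained by Ma and Chen [5] and by Jung, Cho and Yun [6]. Ye and Liu [7] proved that $\theta$ is the optimal exponent, and Jeong and Hong [8] that the rate is sharp up to a constant. These results concern real step sizes. The stability analysis of Chebyshev schedules in [9] allows errors in the iterates, but also takes the step sizes to be real.

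We ask how much of this acceleration survives when the $\sigma_k$ have $p$ bits. Rounding suggests that the exponent loses an amount of order $u=2^{-p}$, and schedules with the symmetry of the silver schedule do lose at least $cu/p$. We show that the optimal loss is $u^{\gamma+o(1)}$ with $\gamma>1$. For each fixed $p$, our lower bound exceeds those of [7, 8] by a power of $N$. We know of no earlier bounds for this question.

Section 2 states the problem and the result. Section 3 collects the tools for the construction, which is described in Section 4. Section 5 lists what remains open. Appendices A and B prove the upper and lower bounds.

## 2 Problem Statement and Background

Let $\mathbb F_p=\{m2^j: m,j\in\mathbb Z,\ 1\le m\le 2^p\}$ be the positive FP numbers with a $p$-bit mantissa. As in [1], overflow and underflow are ignored. We minimize $f:\mathbb R^n\to\mathbb R$ by the iteration
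$$x_{k+1}=x_k-\nabla f(x_k)/\sigma_k,\qquad 0\le k<N.$$

**Assumption 1.** The function $f$ is convex and $1$-smooth (its gradient is $1$-Lipschitz), and it has a minimizer $x_*$ with $\|x_0-x_*\|\le1$.

Since $2\mathbb F_p=\mathbb F_p$, this normalization affects only constant factors.

**Assumption 2.** The $\sigma_k\in\mathbb F_p$ are fixed in advance, every step is accepted, and all other computations are exact.

This isolates the effect of representing $\sigma_k$. Accepting all steps is also a remedy suggested in [1, Section 5.3] for unreliable objective values.

We call $h=(1/\sigma_k)_{k<N}$ the *schedule*. Let $\mathcal R(h)$ be the supremum of $f(x_N)-f(x_*)$ over all $n$, $f$ and $x_0$, and let $\mathcal E_p(N)$ be the infimum of $\mathcal R(h)$ under Assumption 2. All results also hold if $\mathcal R(h)$ measures $\|\nabla f(x_N)\|$, and the proofs cover both cases. Set
$$\rho=1+\sqrt2,\qquad\theta=\log_2\rho=1.2715\ldots,\qquad\gamma=\frac{4\theta}{4\theta-1},\qquad\mu=u^\gamma .$$

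**Theorem 1.** There are absolute constants $c,C>0$ such that, for all $p,N\ge1$,
$$e^{-Cp^2/\mu^2}\,N^{-\theta+c\mu/p}\ \le\ \mathcal E_p(N)\ \le\ C\,N^{-\theta+C\mu}.$$

In particular, $\mathcal E_p(N)=O(N^{-\theta})$ if $p\ge\gamma^{-1}\log_2\ln N$. If instead $p\le\frac14\log_2\ln N$, then $N^\theta\mathcal E_p(N)\to\infty$, because $3\gamma/4<1$.

## 3 Finite Precision Preliminaries

### 3.1 Notation and Conventions

1. The constants $c,C>0$, and those implied by $O(\cdot)$, are absolute and may change between occurrences.
2. We set $\nu=1/\theta$ and $a=1/(\theta-1)$. Then
$$\rho^2=2\rho+1,\qquad \rho^\nu=(\rho/2)^a=2,\qquad u\,(u\mu^{-3/4})^a=\mu.\tag{1}$$
3. Powers of two may have negative exponents. If $\sigma\in\mathbb F_p$, all elements of $\mathbb F_p\cap[\sigma,\infty)$ are integer multiples of one power of two that exceeds $u\sigma$.
4. We write $\mathcal O=\mathbb Z[\sqrt2]$, and $\bar z$ for the conjugate of $z$ under $\sqrt2\mapsto-\sqrt2$. Since $\bar\rho=-1/\rho$, we have $\rho\mathcal O=\mathcal O$. If $q$ is a power of two, then
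$$0\ne z\in q\mathcal O\quad\Longrightarrow\quad|z\bar z|\ge q^2.\tag{2}$$
5. In a binary tree, a *node* is an internal vertex. The children of the node $v$ under discussion are $l$ and $r$.

### 3.2 Approximation with a Small Conjugate

**Lemma 1.** If $x\in\mathbb R$, $A,B>0$ and $AB\ge4$, some $z\in\mathcal O$ satisfies $|z-x|\le A$ and $|\bar z|\le B$.

*Proof.* Let $i$ be the largest integer with $\rho^{i+1}\le2A$, and put $y=\rho^{-i}x$. Choose integers $j,k$ with $|j-y/2|\le1/2$ and $|k\sqrt2-y/2|\le\sqrt2/2$. Then $z=\rho^i(j+k\sqrt2)$ satisfies $|z-x|\le\rho^{i+1}/2\le A$ and $|\bar z|\le\rho^{1-i}/2\le\rho^3/(4A)\le B$. ∎

### 3.3 Joining Schedules with an Inexact Step

We use the joining rule of [3, 4], with the term *primitive* from [4]. We need a version in which the joining step may be shorter than its ideal value, so we include a proof.

Put $g=\nabla f$, $y(x)=x-g(x)$ and $F(x)=f(x)-\frac12\|g(x)\|^2$. A subscript $i$ denotes evaluation at $x_i$. The standard inequality for smooth convex functions [10, Theorem 2.1.5] can be written
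$$F(x)\ge F_i+g_i^T(y(x)-y_i).\tag{3}$$
A schedule with $X=1+\sum_ih_i$ is *primitive* if every run satisfies
$$\mathcal P(h):=\sum_{i<N}h_i\big[2(F_N-F_i)+(h_i-2)\|g_i\|^2\big]+(X^2-1)\|g_N\|^2\le0.$$
The empty schedule is primitive. Append a step $h_N=1$ and sum over $i\le N$ the identity
$$\|x_{i+1}-y\|^2-\|x_i-y\|^2-2h_ig_i^T(y-y_i)=h_i(h_i-2)\|g_i\|^2 .$$
Together with (3), this shows that a primitive schedule satisfies, for every $x$,
$$2X(F_N-F(x))+\|y_N-y(x)\|^2+X^2\|g_N\|^2\le\|x_0-y(x)\|^2.\tag{4}$$
Taking $x=x_*$ and using $F_N\ge f(x_*)$ gives $\mathcal R(h)\le1/X$ for both error measures.

**Lemma 2.** Let $h,h'$ be primitive, with $X=1+\sum h_i$ and $Y=1+\sum h'_i$. If $t\ge0$ and $t(X+Y+t)\le XY$, then $(h,1+t,h')$ is primitive.

*Proof.* Let $h$ end at $x_m$ and $h'$ at $x_N$. Put $\Delta=F_N-F_m$ and $d=x_{m+1}-y_N$, so that $y_N-y_m=-tg_m-d$. Expansion gives
$$\mathcal P(h,1+t,h')=\mathcal P(h)+\mathcal P(h')+(X+t)Q(X),$$
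where $Q(X)=2\Delta-(X-t)\|g_m\|^2+(X+t+2Y)\|g_N\|^2$.

Apply (4) to $h'$ at $x_m$ and at $x_N$, and apply (3) with $i=m$. We obtain
$$2Y\Delta+2t\,g_m^Td+\|d\|^2+Y^2\|g_N\|^2\le0,\qquad Y\|g_N\|\le\|d\|,\qquad\Delta\ge-t\|g_m\|^2-g_m^Td.$$
The hypothesis gives $Y>t$ and $X\ge X_0:=t(Y+t)/(Y-t)$. Eliminating $d$ yields $(Y-t)\Delta+Y^2\|g_N\|^2\le t^2\|g_m\|^2$, which is $Q(X_0)\le0$. Eliminating $\Delta$ instead yields
$$\|d-(Y-t)g_m\|^2+Y^2\|g_N\|^2\le(t^2+Y^2)\|g_m\|^2.$$
Since $\|d\|\ge Y\|g_N\|$, this is impossible if $\|g_N\|>\|g_m\|$. Hence $Q$ is nonincreasing and $Q(X)\le0$. ∎

With $t=0$, we see that appending unit steps preserves primitivity. The lemma also shows that $(h,b,h')$ is primitive whenever, for some $x,y>0$,
$$b\ge1,\qquad\sum h_i\ge bx,\qquad\sum h_i'\ge by,\qquad xy\ge x+y+1.\tag{5}$$

## 4 Finite-Precision Schedule

### 4.1 Algorithm Description

Algorithm 1 builds a tree of parameters in which $\sigma_l+\sigma_r$ is close to $2\rho\sigma_v$. It is intended for $p$ larger than an absolute constant.

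> **Algorithm 1: Unbalanced schedule with $p$-bit parameters**
>
> **Step 0: Initialization.** Choose an integer $m\ge0$. Set $\delta=\sqrt\mu$, $\eta=\mu/60$ and $H=12/\sqrt{\delta\eta}$. Let $J$ be the largest integer with $H(\rho/2)^J\le2^p$. The root has $\sigma=1$ and *age* $J+1$. Apply Steps 1–3 to the root and to every vertex $v$ created.
>
> **Step 1: Check for termination.** If $\sigma_v>2^m$, then $v$ is a leaf. Otherwise create its children as follows.
>
> **Step 2: Right child.** Let $q$ be the power of two in $[3\sigma_v/H,6\sigma_v/H)$. Choose $z_r\in q\mathcal O$ with
> $$1+\delta\le z_r/(\rho\sigma_v)\le1+2\delta,\qquad|\bar z_r|\le\eta\sigma_v.$$
> Set $\sigma_r=z_r+\bar z_r$ and give $r$ age $0$.
>
> **Step 3: Left child.** If $v$ has age $j$, give $l$ age $j+1$. If $j<J$, set $z_l=2\rho z_v-z_r$ and $\sigma_l=z_l+\bar z_l$. Otherwise obtain $\sigma_l$ by rounding $2\rho\sigma_v-\sigma_r$ down to $\mathbb F_p$.
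>
> **Step 4: Assembly.** The schedule $h^v$ of a leaf is six unit steps. That of a node is $(h^l,2^m/\sigma_v,h^r)$. Return the schedule of the root.

Step 2 accepts an imbalance of order $\delta$ to obtain a right child whose integer mantissa is only $O(\delta^{-3/2})$. The spare bits let Step 3 proceed without rounding for $J$ generations. Appendix A shows that the imbalance costs $O(\delta^2)$ in the exponent and that the remaining roundings cost $O(u2^{-J})$. The value of $\gamma$ balances these two costs.

### 4.2 Note on Powers of Two

The choice suggested in [1] is $p=1$, and it already permits acceleration. Let $A_0$, $B_0$ and $A_1$ consist of two, three and four unit steps, and set
$$B_{j+1}=(A_j,2^j,B_j),\qquad A_{j+2}=(A_{j+1},2^j,B_j).$$
The sums of $A_j$ and $B_j$ are $2\cdot2^j$ and $3\cdot2^j$. These schedules are primitive by (5), with $(x,y)=(2,3)$ and $(4,3)$. Their lengths are $O(t^j)$, where $t=1.7548\ldots$ solves $t(t-1)^2=1$. Hence $\mathcal E_1(N)=O(N^{-1.232})$.

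## 5 Conclusion

Representing the regularization parameter with $p$ bits lowers the optimal exponent by $u^{\gamma+o(1)}$. The power $\gamma$ is sharp, but a factor $p$ separates our two bounds on the loss. We have not determined the exact exponent for any single $p$. Rounding of the iterates is outside our model. So are adaptive rules, including the ratio test of MPR2; some adaptive rules beat the silver rate with real parameters [11].

## A Convergence Analysis

**Lemma 3.** For large $p$, Algorithm 1 is well defined and every $\sigma_v$ lies in $\mathbb F_p$. At a node of age $j$, write
$$\sigma_l=\rho\sigma_v(1+e)(1-t),\qquad\sigma_r=\rho\sigma_v(1+e)(1+t).$$
Then $\delta/2\le t\le3\delta$. Moreover, $|e|\le2\eta$ if $j<J$, and $-2u\le e\le0$ otherwise.

*Proof.* By (1), $uH\to0$, so $J\ge0$ for large $p$. Step 2 is possible by Lemma 1 with $A=\delta\sigma_v/q$ and $B=\eta\sigma_v/q$, since $AB\ge\delta\eta H^2/36=4$.

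We show by induction that a vertex of age $j\le J$ satisfies
$$|\bar z_v|\le\eta\sigma_v,\qquad z_v\in q_v\mathcal O,\qquad\sigma_v/q_v\le H(\rho/2)^j\tag{6}$$
for some power of two $q_v$. Then $\sigma_v/q_v$ is a positive integer at most $2^p$, so $\sigma_v\in\mathbb F_p$. Older vertices are representable by construction.

A right child satisfies (6) with $q_r=q$. If $j<J$, then
$$\sigma_l+\sigma_r-2\rho\sigma_v=-4\sqrt2\,\bar z_v,$$
so $|e|\le2\eta$. If $j\ge J$, rounding down gives $-2u\le e\le0$. Since $u$ and $\eta$ are $o(\delta)$, the bounds on $t$ follow, as does
$$2\sigma_v\le\sigma_l\le\rho\sigma_v\le\sigma_r\le3\sigma_v.$$
For $j<J$ we now have $|\bar z_l|\le(2/\rho+1)\eta\sigma_v\le\eta\sigma_l$. Thus $l$ satisfies (6) with $q_l=\min(2q_v,q)$. ∎

**Lemma 4.** For large $p$, the returned schedule is primitive, has sum at least $2^m$, and has length at most $63\cdot2^{m\beta}$, where $\beta=\nu+C\mu$.

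*Proof.* We show from the leaves upward that $h^v$ is primitive with sum at least $\rho^22^m/\sigma_v$. This holds at a leaf because $\rho^2<6$. At a node, set $b=2^m/\sigma_v$, $x=\rho^2\sigma_v/\sigma_l$ and $y=\rho^2\sigma_v/\sigma_r$. Lemma 3 gives $e\le t^2/7$, so
$$\rho^2\Big(\frac1x+\frac1y+\frac1{xy}-1\Big)=(2\rho+2+e)e-(1+e)^2t^2\le0.$$
Thus (5) holds. Also $(x+y)^2/4\ge x+y+1$, so $x+y+1\ge\rho^2$. This completes the induction.

To count leaves, give a vertex of age $j$ the weight $\omega_v=1+4u\,2^{\min(j,J)-J}$. By (1), $u2^{-J}=O(\mu)$. For $\beta\in[\nu,1]$, Lemma 3 and $u\delta\le\mu$ give
$$\omega_l\Big(\frac{\sigma_v}{\sigma_l}\Big)^\beta+\omega_r\Big(\frac{\sigma_v}{\sigma_r}\Big)^\beta=\rho^{\nu-\beta}\Big[\frac{\omega_l+\omega_r}2-\beta e+O(\mu)\Big].$$
If $j<J$, the bracket is $\omega_v+O(\mu)$. If $j\ge J$, it is at most $1+2u+2u+O(\mu)=\omega_v+O(\mu)$. For $\beta=\nu+C\mu$ with $C$ large, it follows that
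$$\omega_l\sigma_l^{-\beta}+\omega_r\sigma_r^{-\beta}\le\omega_v\sigma_v^{-\beta}.$$
Hence $\sum_{\rm leaves}\sigma_v^{-\beta}\le3$. Each leaf has $\sigma_v\le3\cdot2^m$, so there are at most $9\cdot2^{m\beta}$ leaves. The length is at most seven times this number. ∎

*Proof of the upper bound in Theorem 1.* For large $p$ and $N\ge63$, take the largest $m$ with $63\cdot2^{m\beta}\le N$ and pad the schedule with unit steps. Its parameters are $1$ and the $2^{-m}\sigma_v$, all in $\mathbb F_p$. By (4),
$$\mathcal R(h)\le2^{-m}\le CN^{-1/\beta}\le CN^{-\theta+C\mu}.$$
For the remaining $p$ or $N$, unit steps give $\mathcal R(h)\le1/(N+1)$, which suffices after enlarging $C$. ∎

## B Lower Bound Analysis

We show that a nearly optimal schedule is close to the silver recursion at most nodes of a suitable tree (Lemma 7). We then bound how close FP numbers can come (Lemma 8).

Lemma 5 follows the checkpoint constructions of [5, 6, 7]. We credit to [7] the idea of turning the gradient between checkpoints at small loss, and claim no novelty for this lemma.

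**Lemma 5.** Let $0<\varepsilon\le1/100$ and $M=e^{2/\varepsilon}$. In a schedule $h$, select steps $b_1,\dots,b_k\ge M$, in order, as *checkpoints*. Let $s_0,\dots,s_k$ be the step sums in the gaps before, between and after them. There is an instance satisfying Assumption 1 with
$$f(x_N)-f(x_*)=\frac{P^2}{4(1+s_k)},\qquad\|\nabla f(x_N)\|=\frac{P}{2(1+s_k)},\qquad P\ge\prod_{i=1}^k\frac{e^{-2\varepsilon}b_i}{s_{i-1}+\varepsilon b_i+M}.$$

*Proof.* We first treat one gap, with sum $s$, followed by one checkpoint $b$.

*A function on the plane.* For $\varphi\in[\varepsilon,\pi/2]$, let $\mathbf e(\varphi)=(\sin\varphi,-\cos\varphi)$ and $\mathbf g(\varphi)=e^{\varepsilon(\varphi-\pi/2)}\mathbf e(\varphi)$. Let $K$ be the convex hull of the arc $\mathbf g$ and the origin, and set
$$\psi(\mathbf y)=\max_{\mathbf g\in K}\big(\mathbf g^T\mathbf y-\tfrac12\|\mathbf g\|^2\big).$$
This function is nonnegative, convex and $1$-smooth, and its gradient is the projection onto $K$. It vanishes on the cone $\{y_1\le0,\ y_1\tan\varepsilon\le y_2\}$.

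Say that $\mathbf y=\mathbf g(\varphi)+\alpha\mathbf e(\varphi)-m\mathbf e'(\varphi)$ *has angle* $\varphi$ if $0\le m\le\varepsilon\alpha$, with $m=\varepsilon\alpha$ unless $\varphi=\pi/2$. In that case $\nabla\psi(\mathbf y)=\mathbf g(\varphi)$. Indeed, the inner product of $\mathbf y-\mathbf g(\varphi)$ with $-\mathbf g(\varphi)$ is nonpositive, and its inner product with $\mathbf g(\varphi+t)-\mathbf g(\varphi)$ is at most
$$\alpha\|\mathbf g(\varphi)\|\big(e^{\varepsilon t}(\cos t-\varepsilon\sin t)-1\big)\le0.$$

*The trajectory.* We construct a run on $\psi/2$ backward through the gap, from the final point $\mathbf g(\varepsilon)$. Suppose $\mathbf y$ has angle $\varphi$ and the preceding step is $h_i$. Let $(\tilde\alpha,\tilde m)$ be the coordinates of $\mathbf y+\frac{h_i}2\mathbf g(\varphi+t)$ relative to $\varphi+t$. At $t=0$ we have $\varepsilon\tilde\alpha>\tilde m$. Increase $t$ until equality holds or $\varphi+t=\pi/2$. Since
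$$\tilde m=m\cos t+(\|\mathbf g(\varphi)\|+\alpha)\sin t\ge0,$$
the new point has angle $\varphi+t$, and the step $h_i$ maps it to $\mathbf y$. Either $t=0$ or $\alpha=m/\varepsilon$, so $\tilde m+\varepsilon\le(m+\varepsilon)e^{t/\varepsilon}$.

Thus $1+m/\varepsilon\le e^{\pi/(2\varepsilon)}$ throughout. Put $\Gamma=2e^{\pi/(2\varepsilon)}$. At angle $\pi/2$ we have $y_2=-m$, and at other angles $\|\mathbf y\|\le\Gamma$. All points of the run have $y_1\ge0\ge y_2$. The initial point $\mathbf y^0$ therefore satisfies
$$0\le y_1^0\le1+s/2,\qquad-\Gamma\le y^0_2\le0.$$
The checkpoint maps the final point to $-(b/2-1)\mathbf g(\varepsilon)$.

*Rescaling.* Set $o=\Gamma/\varepsilon+\varepsilon b/2$ and $A=y_1^0+o$, so that $A\le(s+\varepsilon b+M)/2$. Define
$$\phi(x,y)=\frac{\psi(Ax-o,\;Ay+y_2^0)}{2A^2},\qquad\zeta=-y_2^0/A\ge0.$$
The function $\phi$ is $\frac12$-smooth and has the following properties.

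- We have $\phi(x,0)=0$ for all $x\le0$.
- The run from $(1,0)$ keeps $x\ge0$ throughout, and keeps $y\le\zeta$ until the checkpoint is applied.
- It ends at a point $(x^+,\zeta+\chi)$, and $\phi(x^+,y)=0$ for all $y\ge\zeta$. Here
$$\chi=\frac{(b/2-1)\|\mathbf g(\varepsilon)\|\cos\varepsilon}{A}\ge\frac{e^{-2\varepsilon}b}{s+\varepsilon b+M}.$$

*Gluing.* Take $\phi_i,\zeta_i,\chi_i$ for each checkpoint and the gap before it. Set $P_0=1$, $t_0=0$, $P_i=P_{i-1}\chi_i$, $t_i=P_{i-1}\zeta_i$ and $P=P_k$. On $\mathbb R^{k+1}$ define
$$f(x)=\sum_{i=1}^kP_{i-1}^2\,\phi_i\Big(\frac{x^{(i-1)}-t_{i-1}}{P_{i-1}},\frac{x^{(i)}}{P_{i-1}}\Big)+\frac12\max_{0\le g\le P/(1+s_k)}\Big(g\,(x^{(k)}-t_k)-\frac{g^2}2\Big).$$
Each coordinate enters at most two terms, so $f$ is $1$-smooth. It is convex and nonnegative, and $f(0)=0$.

Start at $(1,0,\dots,0)$. By the three properties and induction, during the gap before $b_i$ and at the step $b_i$ itself, every term except the $i$th vanishes, and hence has zero gradient. The last gap therefore starts with $x^{(k)}=t_k+P$. Only the last term is then active, and its derivative stays equal to $P/(2(1+s_k))$. Evaluating it at the end gives the result. ∎

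For $X,Y>0$, put
$$\xi=\ln\frac{XY}{X+Y+1},\qquad d=\min\{1,|X-\rho|+|Y-\rho|\},\qquad\lambda=(2-\sqrt2)\nu.$$

**Lemma 6.** If $0\le\kappa\le1/100$ and $\beta=\nu+\kappa$, then
$$\Phi_\beta(X,Y):=X^\beta+Y^\beta-(X+Y+1)^\beta-\lambda\xi\ \ge\ cd^2-C\kappa.$$

*Proof.* By symmetry assume $X\le Y$. Then
$$\Phi_\beta\ge X^\beta-\lambda\ln X-\min\{(X+1)^\beta,\ \beta(X+1)Y^{\beta-1}\}.$$
The right side tends to infinity as $X\to0$ or $X\to\infty$. For $X$ in a compact range and $Y\to\infty$, it tends to $X^\beta-\lambda\ln X>0$. These limits are uniform in $\beta$. Hence $\Phi_\beta\ge c$ outside a fixed compact subset of $(0,\infty)^2$. On that subset $\Phi_\beta\ge\Phi_\nu-C\kappa$, so it remains to prove $\Phi_\nu\ge cd^2$.

Write $\Phi_\nu=\phi(X)+\phi(Y)-\phi(X+Y+1)$ with $\phi(t)=t^\nu-\lambda\ln t$. The derivative $\phi'$ increases strictly up to some $t_0$ and then decreases strictly. At a critical point, $\phi'(X)=\phi'(Y)=\phi'(X+Y+1)$, which forces $X=Y<t_0<2X+1$. In that range $\phi'(X)-\phi'(2X+1)$ is strictly increasing, so there is at most one critical point.

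By (1), $(\rho,\rho)$ is critical and $\Phi_\nu(\rho,\rho)=0$. It is therefore the unique global minimizer. Its Hessian is positive definite because $\phi''(\rho)>0>\phi''(\rho^2)$, and the claim follows by compactness. ∎

We now associate a tree with a schedule $h$ satisfying Assumption 2. Fix $0<\kappa\le1/100$ and set $\beta=\nu+\kappa$, $\varepsilon=\kappa^2$ and $M=e^{2/\varepsilon}$. Let $\tau$ be the least power of two with $\tau^\beta\ge NM$.

The nodes are the steps $h_i\ge M$, with capped values $b_v=\min(h_i,\tau)$. Note that $\sigma_v:=1/b_v\in\mathbb F_p$. The root is a node of largest value, and its subtrees are built recursively from the steps on either side. The leaves are the runs of shorter steps, possibly empty, that the nodes separate.

The *mass* $Z_v$ of a leaf is its step sum plus $M+\varepsilon b$, where $b$ is the value of the next node in the schedule. For the last leaf we add $\tau$ instead. For a node, put
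$$Z_v=Z_l+Z_r+b_v,\qquad X_v=Z_l/b_v,\qquad Y_v=Z_r/b_v,\qquad w_v=b_v^\beta.$$
Define $\xi_v$ and $d_v$ from $(X_v,Y_v)$, and put $D_v=d_v^2+|\xi_v|$. We call $w_v$ the *weight* of $v$, and set
$$W=\sum_{\rm nodes}w_v,\qquad\Omega=\tau^\beta+\kappa W,\qquad G=-\tfrac12\ln(4\tau\mathcal R(h)).$$

A node is *good* if $d_v\le1/100$. All other vertices, including the leaves, are *bad*. A node is *regular* if it is not the root and every vertex within distance two is good. A good node has $Z_v\le6b_v$. If $v$ and $l$ are both good, then
$$\frac{\sigma_l}{\sigma_v}=\frac{b_v}{b_l}=\frac{X_l+Y_l+1}{X_v}\in[2,3],\tag{7}$$
and similarly for $r$.

**Lemma 7.** If $G\ge0$, then each of $G\tau^\beta$, $\sum_{\rm good}w_vD_v$, and the total weight of the irregular nodes is at most $C\Omega$.

*Proof.* Let $Z\ge\tau$ be the mass of the root. Let $T$ be a set of $k$ nodes that is closed under taking ancestors and contains all nodes of value $\tau$. Its gaps are subtrees, with masses $Z_0,\dots,Z_k$, and contain no capped step.

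Apply Lemma 5 to $T$. Each factor in its bound on $P$ increases with $b_i$, so we may use capped values. Thus $P\ge e^{-2\varepsilon k}\prod_{i=1}^kb_i/Z_{i-1}$. Since $Z_k\ge\max(\tau,1+s_k)$ and $G\ge0$, either error measure gives $Z_k/P\ge\tau e^G$. The terms $\xi_v=\ln(Z_lZ_r/(b_vZ_v))$ telescope, so
$$\sum_{v\in T}(\xi_v+2\varepsilon)\ge G-\ln(Z/\tau).\tag{8}$$

Put $w'_v=w_v(1-\frac1{10}\operatorname{sign}\xi_v)$ at regular nodes and $w'_v=w_v$ elsewhere. By (7), $w'$ is nonincreasing down the tree and at most $\tau^\beta$, with equality at nodes of value $\tau$. Apply (8) to $T=\{v:w'_v>t\}$ and integrate over $0<t<\tau^\beta$:
$$\sum w_v\xi_v\ge\frac1{10}\sum_{\rm regular}w_v|\xi_v|+\tau^\beta\big(G-\ln(Z/\tau)\big)-3\varepsilon W.\tag{9}$$
A second telescoping sum, and subadditivity of $t\mapsto t^\beta$, give
$$Z^\beta+\sum w_v\big(\Phi_\beta(X_v,Y_v)+\lambda\xi_v\big)=\sum_{\rm leaves}Z_v^\beta\le NM^\beta+\varepsilon^\beta W+\tau^\beta\le2\Omega.\tag{10}$$
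Since $\lambda\tau^\beta\ln(Z/\tau)\le Z^\beta$, Lemma 6, (9) and (10) imply
$$G\tau^\beta+\sum w_vd_v^2+\sum_{\rm regular}w_v|\xi_v|\le C\Omega.\tag{11}$$

For a leaf, set $b_v=Z_v$ and $w_v=Z_v^\beta$. By (10) and (11), the bad vertices have total weight at most $C\Omega$. We extend this bound to their good neighbors.

A good child of a bad node weighs no more than its parent. Next let $\mathcal C$ be a connected component of bad vertices. Each good child attached to $\mathcal C$ has mass at most six times the value of its parent. So the top of $\mathcal C$ has mass at most $13\sum_{\mathcal C}b_v$, and its good parent, if any, weighs at most $13\sum_{\mathcal C}w_v$.

By (7), the bound extends to good nodes at distance two from a bad vertex. The root weighs at most $\tau^\beta$. Thus the irregular nodes have total weight at most $C\Omega$. Since $D_v$ is bounded on good nodes, (11) gives the remaining claim. ∎

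The next proof uses an observation that goes back to Pisot [12]: integers close enough to a geometric progression with algebraic ratio satisfy an exact recurrence.

**Lemma 8.** If $G\ge0$ and $u^2\le\kappa$, then $W\le Cp\,\Omega/\mu$.

*Proof.* For a good node with two good children, define
$$z_v=\sigma_l+\sigma_r-2\bar\rho\sigma_v,\qquad\text{so that}\qquad\bar z_v=\sigma_l+\sigma_r-2\rho\sigma_v=z_v-4\sqrt2\,\sigma_v.$$
Let $q_v$ be the largest power of two with $z_v\in q_v\mathcal O$, and put $H_v=\sigma_v/q_v$. The coefficient of $\sqrt2$ in $z_v$ is $2\sigma_v$. With item 3 of Section 3.1, this gives $1/2\le H_v\le1/u$.

*Step 1: An exact recurrence.* For regular $v$, let $E_v$ be the sum of $D$ over $v$, its children and its grandchildren. By (7) and Lemma 7,
$$\sum_{\rm regular}w_vE_v\le C\Omega.\tag{12}$$
At a good node, Taylor expansion gives $\xi=\sqrt2\rho^{-2}(X+Y-2\rho)+O(d^2)$. Hence $X+Y+1=\rho^2+O(D)$ and $1/X+1/Y=2/\rho+O(D)$. Substituting in (7), we obtain at every regular node
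$$\sigma_l,\sigma_r=\rho\sigma_v\big(1+O(\sqrt{E_v})\big),\qquad|\bar z_v|+|\bar z_l|+|\bar z_r|\le CE_v\sigma_v.\tag{13}$$

The number $z_l+z_r-2\rho z_v$ equals the sum of $\sigma$ over the grandchildren minus $4(\sigma_l+\sigma_r+\sigma_v)$. It is therefore an integer multiple of a power of two exceeding $u\sigma_v$. Being rational, it equals its conjugate, which is $O(E_v\sigma_v)$. For a small absolute $c_1$, it follows that
$$E_v<c_1u\quad\Longrightarrow\quad z_l+z_r=2\rho z_v.\tag{14}$$

*Step 2: Few nodes have two children with large $H$.* Put $V_v=w_vu(uH_v)^a\le uw_v$. We claim that at every regular node
$$\min(V_l,V_r)\le V_l+V_r-V_v+Cw_v(E_v+\kappa).\tag{15}$$
If $E_v\ge c_1u$, this follows from $V_v\le uw_v$. Otherwise (14) shows that one child, say $l$, has $q_l\le2q_v$. Then (1) and (13) give
$$V_l/V_v\ge2^{-a}(\sigma_l/\sigma_v)^{a-\beta}\ge1-C(\sqrt{E_v}+\kappa).$$
This proves (15), because $u\sqrt{E_v}\le E_v+u^2\le E_v+\kappa$.

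Sum (15) over the regular nodes. The only positive terms $V$ that fail to cancel on the right belong to irregular nodes. Hence
$$\sum_{\rm regular}\min(V_l,V_r)\le C\Omega.\tag{16}$$
Put $H_0=\mu^{-3/4}$. Call a regular node *costly* if $E_v\ge c_1\mu$ or $\min(H_l,H_r)\ge H_0$. By (1), (12) and (16), the costly nodes have total weight at most $C\Omega/\mu$.

Every other regular node satisfies the recurrence in (14). Call it *even* if $z_l=z_r$, and *uneven* otherwise.

*Step 3: Uneven nodes.* Applying (2) to $z_l-z_r$ and using (13) gives
$$\min(q_l,q_r)^2\le|z_l-z_r|\,|\bar z_l-\bar z_r|\le CE_v^{3/2}\sigma_v^2.$$
If $c_1$ is small enough, one child, say $l$, therefore has $H_l\ge2H_0$. Since $v$ is not costly, $H_r<H_0$, and (7) gives $q_l<q_r$. Now $z_l=2\rho z_v-z_r$ implies $q_l\ge\min(2q_v,q_r)$, so $q_l\ge2q_v$. Consequently $H_v\ge\frac23H_l\ge H_0$.

Thus every uneven node has $H_v\ge H_0$, and so has at most one uneven child. Its parent cannot be even, since both children of an even node have $H<H_0$. The uneven nodes therefore form downward paths, each attached to a costly or irregular parent. Weights decrease geometrically along these paths by (7), so their total weight is at most $C\Omega/\mu$.

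*Step 4: Even nodes.* Here $z_l=z_r=\rho z_v$. Hence $q_l=q_r=q_v$ and $H_l=H_r\ge2H_v$. A connected component of even nodes thus has at most $p+1$ levels. Since $\sigma_l=\sigma_r$, the bound on $\bar z_v$ in (13) gives $w_l+w_r\le(1+C\mu)w_v$. The component therefore weighs at most $Cp$ times the parent of its top node.

That parent is uneven, costly or irregular. Summing over the four kinds of nodes proves the lemma. ∎

*Proof of the lower bound in Theorem 1.* Take $\kappa=c_0\mu/p$ with $c_0$ a small absolute constant. Since $\gamma<2$, we have $u^2\le\kappa$ for all $p$ at least some absolute $p_0$.

Suppose $p\ge p_0$ and $G\ge0$. Lemma 8 gives $\kappa W\le Cc_0\Omega\le\Omega/2$, so $\Omega\le2\tau^\beta$. Lemma 7 then gives $G\le C$, which is also true if $G<0$. Since $1/\beta\le\theta-\kappa$,
$$\mathcal R(h)\ge c/\tau\ge c\,(NM)^{-1/\beta}\ge c\,e^{-3/\kappa^2}N^{-\theta+\kappa}.$$
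For $p<p_0$, use $\mathbb F_p\subset\mathbb F_{p_0}$ and adjust the constants. ∎

The same argument shows that the symmetry of the silver schedule has to be given up.

**Corollary 1.** Let $h$ satisfy Assumption 2 with $N=2^m-1$. Suppose that $h_{k-1}$ is a strictly increasing function of the largest power of two dividing $k$. Then $\mathcal R(h)\ge e^{-Cp^2/u^2}N^{-\theta+cu/p}$.

*Proof.* Take $\kappa=c_0u/p$ and suppose $G\ge0$. A regular node is uncapped, so its two subtrees carry the same steps and $z_l=z_r$. By (12), the regular nodes with $E_v\ge c_1u$ have total weight at most $C\Omega/u$. Step 4 applies to the other regular nodes, with $u$ in place of $\mu$. Hence $W\le Cp\,\Omega/u$, and the proof ends as above. ∎

## References

[1] D. Monnet and D. Orban. A multi-precision quadratic regularization method for unconstrained optimization with rounding error analysis. arXiv:2312.07673.

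[2] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530.

[3] B. Grimmer, K. Shu, and A. L. Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.

[4] Z. Zhang and R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395.

[5] J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

[6] M. Jung, H. Cho, and C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.

[7] Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.

[8] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[9] N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. arXiv:2103.01338.

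[10] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.

[12] C. Pisot. La répartition modulo 1 et les nombres algébriques. *Ann. Scuola Norm. Sup. Pisa*, 7:205–248, 1938.
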